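# Concentration of Measure without Summable Mixing: the Role of the Alphabet

Claude

*Autonomous unpublished manuscript*

**Abstract.** The martingale method extends McDiarmid's inequality to dependent variables whose η-mixing matrix has summable rows, with constants that do not involve the alphabet. We ask how far this can be improved for Lipschitz functions in the unweighted Hamming metric, when the entries at distance $k$ from the diagonal are $O(k^{-a})$. We construct nonstationary measures on $\{0,1\}^n$ with $a=0.54$ under which a Lipschitz function has variance of order at least $n^{1.01}$. Square-summability is therefore insufficient, even for bits. In the other direction, on alphabets of bounded size, McDiarmid's inequality holds with a dimension-free constant whenever $a>(\sqrt5-1)/2\approx0.618$. The bound on the alphabet is essential, since the inequality fails at $a=5/8$ if the alphabet may grow with $n$. Thus the critical rate of mixing depends on whether the alphabet is bounded. Its exact value remains open.

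## 1 Introduction

A function of $n$ independent variables, none of which can change it by more than one, fluctuates on a scale of at most $\sqrt n$. This survives when the variables are dependent, provided that each of them is forgotten quickly enough. We study how quickly they must be forgotten.

Marton [9] treated contracting Markov chains. Rio [11] and Samson [12] treated uniformly mixing sequences, and Chazottes et al. [2] and Kontorovich and Ramanan [8] gave bounds in terms of matrices of dependence coefficients. Kontorovich and Raginsky [7] derived several of these bounds from a single theorem on Wasserstein matrices. In particular, they obtained the η-mixing matrix $\Gamma$ of [8] from Goldstein's maximal coupling [5]. If $\Gamma_{ij}=O((j-i)^{-a})$, their inequality gives $\sqrt n$ fluctuations for $a>1$, on any alphabet.

There is reason to expect that $a>1/2$ should suffice. Small influences on a fixed statistic add in quadrature, and for partial sums Peligrad, Utev and Wu [10] prove a Hoeffding inequality under a projective condition with this threshold. The closest sharpness results known to us are those of Chazottes, Gallo and Takahashi [3] (see also [4]). They concern the variations of a transition kernel, which hold the intermediate letters fixed, whereas $\Gamma$ averages them out. Kontorovich [6] realized all admissible matrices $\Gamma$ on large alphabets and asked whether fewer states would do.

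We show that the threshold is neither $1$ nor $1/2$. On bounded alphabets it lies between $0.54$ and $(\sqrt5-1)/2$, and without a bound on the alphabet it is strictly larger. An alphabet-free inequality such as that of [7] therefore cannot be improved far enough to give the right rate for binary sequences.

Section 2 fixes notation and Section 3 states the results. Section 4 proves the concentration inequality, Section 5 constructs the examples, and Section 6 lists open questions.

## 2 Preliminaries and notation

### 2.1 Product spaces and mixing matrices

Let $X=(X_1,\dots,X_n)$ have law $\mu$ on a product of finite sets $\mathsf X_i$. Write $X^B$ for the letters indexed by $B$, and put $\mathcal F_i=\sigma(X^{[1,i]})$. Distances are Hamming distances, and *Lipschitz* means $1$-Lipschitz on the whole product. For $i<j$, let

$$\Gamma_{ij}=\max\big\|\mu^{[j,n]}(\cdot\,|x^{[1,i]})-\mu^{[j,n]}(\cdot\,|z^{[1,i]})\big\|_{\rm TV},$$

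where the maximum is over prefixes of positive probability that differ only at $i$. Put $\Gamma_{ii}=1$, and $\Gamma_{ij}=0$ for $i>j$. We write $\mu\in\mathcal M(A,a)$ if $\Gamma_{ij}\le\eta(j-i)$ for all $i<j$, where $\eta(k)=Ak^{-a}$. Conditioning on a prefix preserves this class.

For any process, let $\Delta Z_i=Z_i-Z_{i-1}$. Fix a cut $e$, and let $Q_i$ be the law of $Y=X^{(e,n]}$ given $\mathcal F_i$. For $i\le e$, the measure $Q_{i-1}$ is an average of the possible values of $Q_i$, so

$$\|\Delta Q_i\|_{\rm TV}\le\eta(e+1-i).\tag{1}$$

If $h_i(y)$ is adapted for each $y$, then

$$\Delta\big(Q_i(h_i)\big)=Q_{i-1}(\Delta h_i)+\Delta Q_i(h_{i-1})+\Delta Q_i(\Delta h_i).\tag{2}$$

The middle term is a martingale difference. The last, which we call the *cross term*, has absolute value at most $2\eta(e+1-i)\sup|\Delta h_i|$.

### 2.2 Couplings and subgaussian variables

Goldstein's theorem [5] gives a coupling of any two laws on a finite product in which, for every $j$, the tails from $j$ onward differ with probability equal to the total variation distance between their laws.

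A variable $Z$ has *scale* $\sigma$ if $\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. Scales are subadditive, by Hölder's inequality. By the Azuma–Hoeffding inequality, a sum of martingale differences bounded by $c_i$ has scale $(\sum c_i^2)^{1/2}$.

### 2.3 Pointwise information

For disjoint index sets, put

$$\imath(B;B'|B'')=\log\frac{\mu(X^{B'}|X^B,X^{B''})}{\mu(X^{B'}|X^{B''})},$$

omitting $B''$ when it is empty. This quantity is symmetric in $B,B'$ and obeys the chain rule. If all alphabets have at most $q$ letters, then

$$\mathbb Ee^{-\imath(B;B'|B'')}\le1,\qquad \mathbb Ee^{\imath(B;B'|B'')}\le q^{|B'|}.\tag{3}$$

## 3 Concentration of measure and mixing rates

For Lipschitz $f$, the inequality of [7] reads

$$\mathbb P\{|f-\mathbb Ef|\ge t\}\le2\exp\big(-2t^2/\|\Gamma\mathbf 1\|_2^2\big).$$

On $\mathcal M(A,a)$ with $a<1$, this gives only $\|\Gamma\mathbf 1\|_2^2=O(n^{3-2a})$. Bounded alphabets allow much more.

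**Theorem 3.1.** *Let $a>(\sqrt5-1)/2$ and $A>0$. There is $C=C(A,a)$ such that, if $\mu\in\mathcal M(A,a)$ and all alphabets have at most $q\ge2$ letters, then every Lipschitz $f$ satisfies*

$$\mathbb P\{|f-\mathbb Ef|\ge t\}\le2\exp\Big(-\frac{t^2}{(2\log q)^C\,n}\Big),\qquad t\ge0.$$

The exponent cannot be lowered to $1/2$, even for $q=2$.

**Theorem 3.2.** *There is a constant $A$ such that, for arbitrarily large $n$, some $\mu\in\mathcal M(A,0.54)$ on $\{0,1\}^n$ gives measure $\frac12-o(1)$ to each of two sets at distance at least $n^{0.505}$.*

Nor can the dependence on $q$ be removed.

**Theorem 3.3.** *Theorem 3.2 holds with $5/8$ in place of $0.54$ if $\{0,1\}$ is replaced by finite alphabets depending on $n$.*

In both examples, the distance to one of the two sets is a Lipschitz function with variance at least $(\frac14-o(1))n^{1.01}$.

**Corollary 3.4.** *Let $(\sqrt5-1)/2<a\le5/8$, and let $A$ be large enough. The supremum of $\operatorname{Var}(f)/n$ over all $n$, all Lipschitz $f$ and all $\mu\in\mathcal M(A,a)$ on at most $q$ letters is finite for every $q$, and tends to infinity with $q$.*

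## 4 The martingale method on a bounded alphabet

We may assume $(\sqrt5-1)/2<a<1$. In this section, constants $C$ depend only on $A$ and $a$. Extend $X$ to the right by constant letters.

Let $K\ge1$ be the least number such that, given any prefix, every Lipschitz function of the next $k$ letters has scale $K\sqrt k$, for every $k$. Clearly $K\le\sqrt n$. We will bound $K$ by an expression that involves only $K/2$.

### 4.1 Information across a cut

The alphabet size enters only through the following lemma. It says that the information shared by adjacent blocks is small even on fairly rare events.

**Lemma 4.1.** *Let $t\ge2$ and $b=Ct^{1-a}\log^2(qt)$. For $0\le u\le t$,*

$$\mathbb P\{\imath([1,u];(u,t])>b\}\le t^{-3}.$$

*The same holds for the $t$ letters following any prefix.*

*Proof.* By (3), we may assume that $t$ is large. Put $\ell=\lceil t^{1-a}\rceil$ and $\beta=C_1\ell\log(qt)$, with $C_1$ large. For $u\le v\le t$, let

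$$I(v)=\imath([1,u];(u,v]),\qquad J(v)=\imath([1,v];(v+\ell,t]).$$

We first show that, outside an event of probability $2t^{-6}$,

$$\mathbb P\{J(v)\ge\beta\,|\,\mathcal F_v\}\le\tfrac12\quad\text{for all }v.\tag{4}$$

Fix $v$. For $j\le v$, let $Q_j$ be the law of $X^{(v+\ell,t]}$ given $\mathcal F_j$, and put

$$\eta_j=\eta(v+\ell+1-j),\qquad h_j=\min\{1,\beta^{-1}\log_+(Q_j/Q_0)\}.$$

The probability in (4) is at most

$$Q_v(h_v)=\sum_j\Delta Q_j(h_{j-1})+\sum_jQ_j(\Delta h_j).$$

The first sum is a martingale with increments at most $\eta_j$, and $\sum\eta_j^2\le C\ell^{1-2a}$. It exceeds $1/4$ with probability at most $\exp(-\ell^{2a-1}/C)$.

For the second sum, let $\pi_j=\mu(X_j|\mathcal F_{j-1})$ and $r=Q_j/Q_{j-1}\le1/\pi_j$. Since $r\log r\le(r-1)(1+\log r)$ for $r\ge1$, (1) gives

$$Q_j(\Delta h_j)\le\beta^{-1}Q_{j-1}(r\log_+r)\le\beta^{-1}\eta_j\big(1+\log(1/\pi_j)\big).$$

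With probability at least $1-t^{-6}$, every $\pi_j$ is at least $1/(qt^7)$. The second sum is then at most $1/4$ if $C_1$ is large. This proves (4).

Next, the chain rule gives

$$\begin{aligned}I(t)-I(v)={}&J(v)-\imath\big((u,v];(v+\ell,t]\big)\\&+\imath\big([1,u];(v,v+\ell]\,\big|\,(u,v]\cup(v+\ell,t]\big),\end{aligned}$$

where intervals are truncated at $t$. By (3) and Markov's inequality, outside an event of probability $t^{-6}$ we have, for all $v$,

$$\Delta I(v)\le\beta,\qquad-\beta\le I(t)-I(v)\le J(v)+2\beta.\tag{5}$$

Let $\tau_l$ be the first $v\ge u$ with $I(v)\ge5l\beta$. If (5) holds and $\tau_{l+1}\le t$, then $I(\tau_l)\le(5l+1)\beta$ and $I(t)\ge(5l+4)\beta$. Hence $J(\tau_l)\ge\beta$, and (4) yields

$$\mathbb P\{\tau_{l+1}\le t\}\le\tfrac12\mathbb P\{\tau_l\le t\}+3t^{-6}.$$

Taking $l=\lceil4\log_2t\rceil$ finishes the proof. ∎

### 4.2 Martingale increments

**Lemma 4.2.** *Given any prefix, the Doob martingale of a Lipschitz function $g$ of the next $t\ge2$ letters has increments at most*

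$$D(t)=CKt^{(1-a)^2}\log(qt).$$

*Proof.* Fix the letters before $i$ and two values of the $i$th letter. At a cost of $1$, freeze the $i$th argument of $g$. Let $(Z,Z')$ be the Goldstein coupling of the two laws of the following $t$ letters. The position $\tau$ of their last disagreement satisfies $\mathbb P\{\tau\ge l\}\le\eta(l)$.

Let $l$ be a power of two. For a fixed tail $y$ after position $l$, let $\bar g(y)$ and $\bar g'(y)$ be the averages of $g(\cdot,y)$ under the two laws of the first $l$ letters. The coupling gives

$$|\bar g-\bar g'|\le\sum_{j\le l}\eta(j)\le C\sqrt l.$$

If the first $l$ letters of $Z$ were independent of its tail, $|g-\bar g|$ would exceed $2K\sqrt{lb}$ with probability at most $2e^{-2b}$. The true law has density $e^{\imath}$ with respect to this product law. By Lemma 4.1, the true probability is therefore at most $t^{-3}+2e^{-b}\le3t^{-3}$. The same holds for $Z'$ and $\bar g'$.

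On $\{l/2<\tau\le l\}$ the two tails agree. Thus $|g(Z)-g(Z')|\le l$ there, and also $|g(Z)-g(Z')|\le CK\sqrt{lb}$ outside an event of probability $6t^{-3}$. Summing over powers of two $l\le2t$, and using $1/2<a<1$,

$$\mathbb E|g(Z)-g(Z')|\le C+\sum_l\eta(l/2)\min\{l,CK\sqrt{lb}\}\le CKb^{1-a}.\qquad∎$$

The increments can be reduced further if we allow a bounded error. Define $\delta$ by

$$3\delta=a-\frac12-\frac{(1-a)^2}{2a}=\frac{a^2+a-1}{2a}.$$

Our assumption on $a$ says exactly that $\delta>0$.

**Lemma 4.3.** *There is $k_0\le(2\log q)^C$ with the following property. Let $k\ge k_0$ and $w=Kk^{a-1/2-2\delta}$. Given any prefix, let $M$ be the Doob martingale of a Lipschitz function $g$ of the next $4k$ letters. Then some martingale $\hat M$ satisfies*

$$|\Delta\hat M_i|\le w,\qquad|M_i-\hat M_i|\le w\sqrt k\quad\text{for all }i.$$

*Proof.* Divide time into blocks of length $t=\lceil k^{1/(2a)}\rceil$, and put $D=D(2t)$. For a block $(u,u+t]$, take the cut $e=u+2t$ and set

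$$g_i(y)=\mathbb E[g(X^{[1,e]},y)|\mathcal F_i],\qquad N_i=Q_i(g_i).$$

By Lemma 4.2, $|\Delta g_i|\le D$ on $(u,e]$. The first two terms of (2) are martingale differences, and the absolute values of the cross terms sum to at most $Ct^{1-a}D$. Since $N_e=M_e$,

$$|M_i-N_i|=\big|\mathbb E[N_e-N_i|\mathcal F_i]\big|\le Ct^{1-a}D.$$

Start $\hat M$ at the initial value of $M$, and on this block put

$$\Delta\hat M_i=Q_{i-1}(\Delta g_i)+\Delta Q_i(g_{i-1}).$$

Within a block, $M-\hat M$ changes by at most $Ct^{1-a}D$. Hence $|M-\hat M|\le Ckt^{-a}D\le C\sqrt k\,D$ throughout.

It remains to bound $\Delta Q_i(g_{i-1})$. Under each of $Q_{i-1}$ and $Q_i$, the Lipschitz function $g_{i-1}$ lies within $v=CK\sqrt{k\log k}$ of its mean, except with probability $k^{-2}$. The two measures are at distance at most $\eta(t)\le Ak^{-1/2}\le1/2$, so the two means are within $2v$. A maximal coupling now gives

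$$|\Delta Q_i(g_{i-1})|\le4v\eta(t)+8/k\le CD.$$

Finally, $CD\le C'Kk^{a-1/2-3\delta}\log(qk)\le w$ for $k\ge k_0$. ∎

### 4.3 Proof of Theorem 3.1

Take a function $f$ as in the definition of $K$. Condition on the prefix, and round the number of letters up to a power of two, again called $n$. Let $k_0$ be a power of two that is large enough for Lemma 4.3 and for the estimates below. If $n\le k_0$, then $f$ has scale $k_0\sqrt n$, so assume $n>k_0$.

For a cut $e$, write $Q_i^e$ for the law of the tail and put $f_i^e(y)=\mathbb E[f(X^{[1,e]},y)|\mathcal F_i]$. If $k$ is a power of two and $i$ lies in the dyadic interval $(s,s+k]$, define the martingale difference

$$T_i^k=\Delta Q_i^e(f_{i-1}^e),\qquad e=s+2k.$$

Then $T_i^n=0$. With $M_i=\mathbb E[f|\mathcal F_i]$, we have

$$f-\mathbb Ef=\sum_i(\Delta M_i-T_i^{k_0})+\sum_{k_0\le k<n}\sum_i(T_i^k-T_i^{2k}).\tag{6}$$

For $k=k_0$ we have $|f(X)-f^e_{i-1}(Y)|\le2k_0$, so the terms of the first sum are bounded by $4k_0$.

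We claim that on each dyadic interval $(s,s+k]$,

$$\sum_i(T_i^k-T_i^{2k})=\sum_i\alpha_i+\gamma,\qquad|\alpha_i|\le CKk^{-\delta},\quad|\gamma|\le CKk^{1/2-\delta},\tag{7}$$

where the $\alpha_i$ are martingale differences. Then the $\gamma$'s of successive intervals are martingale differences too, and the $k$th sum in (6) has scale $CKk^{-\delta}\sqrt n$. Summing over powers of two gives $K\le Ck_0+CKk_0^{-\delta}$. For a suitable $k_0\le(2\log q)^C$ the last term is at most $K/2$, and the theorem follows by the Chernoff bound.

To prove (7), let $e=s+2k$ and $e'\in\{s+3k,s+4k\}$ be the cuts at scales $k$ and $2k$. Write $Y,Y'$ for the corresponding tails and put $Q=Q^e$. Then

$$T_i^k-T_i^{2k}=\Delta Q_i(u_{i-1}),\qquad u_i=f_i^e-f_i^{e'}.$$

For each value of the tail, apply Lemma 4.3 from time $s$ to obtain $\hat f^e$ and $\hat f^{e'}$. Put

$$\hat u=\hat f^e-\hat f^{e'},\qquad U=wk^{1/2+\delta}=Kk^{a-\delta}.$$

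Then $|\Delta\hat u_i|\le2w$ and $|u_i-\hat u_i|\le2w\sqrt k\le U/4$.

*Step 1: large values are rare.* We show that, for $s\le i\le s+k$,

$$Q_i\big((|\hat u_i|-U/2)_+\big)\le Cwk^{1-a}.\tag{8}$$

For $j\ge i$, let $V_j=\hat f^e_j-\hat f^e_i$, and define $V'_j$ in the same way from $e'$. Put $\psi(v)=(|v|-U/8)_+$. Since $f_e^e(Y)=f(X)=f_{e'}^{e'}(Y')$,

$$(|\hat u_i(Y)|-U/2)_+\le\psi(V_e(Y))+\psi(V'_{e'}(Y')).$$

Let $\psi_j(v)=\mathbb E\psi(v+wS_{e-j})$, where $S$ is a simple random walk. These functions are convex and $1$-Lipschitz. Hence $h_j(y)=\psi_j(V_j(y))$ is a supermartingale with increments at most $2w$, for each $y$. Taking expectations in (2) and summing,

$$\mathbb E[\psi(V_e(Y))|\mathcal F_i]\le\psi_i(0)+4w\sum_{l\le4k}\eta(l)\le Cwk^{1-a}.$$

Here $\psi_i(0)\le Cw$ by Hoeffding's inequality. The same argument applies to $e'$, which proves (8). In particular,

$$Q_i\{|\hat u_i|\ge U\}\le Cwk^{1-a}/U=Ck^{1/2-a-\delta}.\tag{9}$$

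*Step 2: truncation.* Let $\chi(0)=0$ and $\chi'(v)=\min\{1,(|v|/U-2)_+\}$, and put $Z_i=\chi(\hat u_i)$. Then $|u_i-Z_i|\le4U$. Taylor's formula gives

$$\Delta Z_i=\chi'(\hat u_{i-1})\Delta\hat u_i+\rho_i,\qquad|\rho_i|\le(2w^2/U)\,\mathbf 1\{|\hat u_{i-1}|\ge U\}.$$

Define the martingale difference

$$\alpha_i=\Delta Q_i(u_{i-1}-Z_{i-1})-Q_{i-1}\big(\chi'(\hat u_{i-1})\Delta\hat u_i\big).$$

By (1) and (9),

$$|\alpha_i|\le8U\eta(k)+Cwk^{1/2-a-\delta}\le CKk^{-\delta}.$$

By (2), the remainder in (7) is

$$\gamma=Q_{s+k}(Z_{s+k})-Q_s(Z_s)-\sum_iQ_{i-1}(\rho_i)-\sum_i\Delta Q_i(\Delta Z_i).$$

Each of the four terms is at most $Cwk^{1-a}=CKk^{1/2-2\delta}$ in absolute value. For the first two this follows from (8), for the third from (9) and $kw^2\le U^2$, and for the last from (1). This proves (7). ∎

## 5 The limits of the martingale method

Both examples encode one random bit in a way that is expensive to alter. Three devices make this compatible with mixing:

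- One-time pads at random locations hide each letter from the distant future.
- Many observers agree on the bit by following coalescing pointers, each of which is unlikely to be read. This idea comes from Benjamini, Schramm and Wilson [1].
- An error-correcting code protects a randomly chosen fraction of the pads, which makes changing all of them expensive.

### 5.1 Stations and readers

All constructions depend on a parameter tending to infinity, and their lengths are polynomial in it. An event is *negligible* if its probability decays faster than every power of the parameter.

A *scheme* is a random word $X_i=(\omega_i,c_i)$, where the $\omega_i$ are independent and uniform on finite sets and $c_i$ is a function of $\omega_1,\dots,\omega_i$. It is *binary* if each letter is either a fresh uniform bit or a bit computed from earlier letters. Each scheme has a *good set* of values of $\omega$, with negligible complement. Some of its variables, uniform on a cyclic group, may be designated as *cells*.

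A scheme is *regular* if the following holds with a constant $A$ independent of the parameter. For any $\omega_1,\dots,\omega_{i-1}$ and any two values of $\omega_i$, the later variables can be coupled so that

- all later cells agree, and
- for every $k\ge1$, the two words differ somewhere at or after $i+k$ with probability at most $Ak^{-a}$.

The law of a regular scheme belongs to $\mathcal M(A,a)$. We use two kinds of regular schemes.

A **station of weight $w$** has its cells partitioned into *columns*. Two good words that differ in every cell of some column must be at distance at least $w$. A string of independent cells, each forming its own column, is a station of weight $1$.

A **reader of weight $w$** is a family of schemes indexed by *oracles* $\phi:S\to V$, with common variables, good set and regularity constant. It has a uniformly distributed *query* $s(\omega)\in S$. On the good set, the word depends on $\phi$ only through the *answer* $\phi(s)$. Two good words, possibly with different oracles, must be at distance at least $w$ if their pairs (query, answer) differ.

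A reader with $S=\{0,1\}$ supplies two sets of measure $\frac12-o(1)$ at distance at least $w$. So it suffices to build readers whose weight is large relative to their length.

We build schemes from independent components. The oracle of a component reader may depend on earlier variables, and cells of components count as cells of the whole only when we say so. The good set includes the requirement that all components be good.

Regularity is always checked by the following **repair principle**. Use the coupling of the component that contains $\omega_i$, if there is one. Keep all other variables equal, except for translating some later ones by amounts that do not depend on the translated variables. This is again a coupling. Suppose that, apart from a negligible event, the words differ after $i$ and outside that component only with probability $O(D^{-a})$, and then only within distance $O(D)$ of $i$. Here $D$ may depend on $i$. Then the required tail bound holds, and the regularity constant increases by $O(1)$.

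### 5.2 Binary alphabets

Let $a=0.54$, and let $L$ be the parameter. Query sets have at most $L^{10}$ elements. Their sizes, and the numbers of columns, are powers of two. Sums of bits are taken modulo $2$.

**Lemma 5.1.** *Let $R=2^H\ge2$ and $\lambda$ satisfy $R\lambda\le L^4$. For a suitable absolute constant $C$, put*

$$t=C(R\lambda)^{2a}\log^3L,\qquad m=\lceil C(R\lambda)^{2a-1}\log^3L\rceil.$$

*Suppose we have binary stations and binary readers of weight $w$ and length at most $\lambda$. The stations have $\kappa\ge t^a$ columns of $d$ cells each, and the readers accept answers of $1+m(d-1)$ bits.*

*Then there is a family of binary schemes of length at most $t$, with oracles $\phi:S\to\{0,1\}^R$, that has the properties of a reader with the following distance bound. Two good words are at distance at least $w$ times the Hamming distance between their answers.*

*Proof.* Place $R$ readers at the leaves of a binary tree of height $H$. At each node of height $h\ge1$, place a table. Put $k_h=2^h\lambda$, and let $K_h\in[k_h^a,2k_h^a]$ be a power of two. The table has $K_h\lceil\log^2L\rceil$ generations, each consisting of $K_h$ independent uniform pointers written in binary.

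A pointer names an entry of the preceding generation. In the first generation it names an entry in the last generation of the parent table or, at the root, an element of $S$.

After every $k_h$ bits of the table, and at its end, insert one station for each of the $2^h$ readers below the node. Write each node before its descendants. Since $2a>1$, the total length is at most $t$, and each reader has at most $m$ stations.

The query of reader $j$ names a column and an entry in the last generation of its parent table. Following pointers from this entry traces a *line*, which ends at some $s_j\in S$. Two distinct lines in a table merge with probability $1/K_h$ in each generation. Outside a negligible event, therefore, all lines through any table merge within it. We add this to the good set and define $s=s_1$, which is uniform.

Let $v_1,v_2,\ldots\in\{0,1\}^d$ be the contents of the named column in the stations of reader $j$, and let $u_l$ be the first bit of $v_l$. The answer given to that reader is

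$$\Big(\phi_j(s_j)+\sum_lu_l,\ \ (v_l+u_l\mathbf 1)_l\Big).$$

The first bit of each $v_l+u_l\mathbf 1$ is zero and is omitted.

*Distance.* Suppose that two good words have different values of $\phi_j(s)$. If reader $j$ has different pairs (query, answer) in them, it contributes $w$ to the distance. Otherwise some $u_l$ differs. Then all of $v_l$ differs, and that station contributes $w$. Different $j$ use disjoint positions.

*Regularity.* A variable inside a reader affects nothing outside it. A variable inside a station affects an answer only if it is a cell in the named column. This has probability $1/\kappa\le t^{-a}$.

Now change a bit of a pointer at height $h$. Outside a negligible event, at most two distinct lines enter this table. Their positions in the pointer's generation are uniform and determined by later variables. The pointer is therefore used with probability $O(k_h^{-a})$. For each $j$ whose bit $\phi_j(s_j)$ changes, complement the named column in the next station of reader $j$. All answers are restored, and only letters within distance $O(k_h)$ change. The repair principle applies. ∎

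*Proof of Theorem 3.2.* Put $\theta=2a/(1-2a^2)=2.5911\ldots$, and let $B$ be a power of two of order $L\log L$, with a large implied constant.

*Step 1: readers of weight $L$.* We start with a binary reader of weight $1$ for one-bit answers. Write the bits of the query, each followed by an independent pad bit. Then write the sum of the answer and all the pad bits. A change of any variable is absorbed by the next pad bit or by the final letter. This reader is regular and has length $O(\log L)$.

Apply Lemma 5.1 with these readers and with stations of $\lambda$ independent bits, so that $w=d=1$ and $\kappa=\lambda$. For $R$ of order $B$, the condition $\lambda\ge t^a$ can be met with

$$\lambda=L^{2a^2/(1-2a^2)+o(1)},\qquad t=L^{\theta+o(1)}.$$

By the Gilbert–Varshamov bound, a query together with a $B$-bit answer can be encoded in $R=O(B)$ bits with minimum distance $L$. Use this codeword as the oracle value in Lemma 5.1. We obtain binary readers of weight $L$ and length $L^{\theta+o(1)}$ for $B$-bit answers.

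*Step 2: stations of weight $L$.* Choose powers of two $d\in[B^a,2B^a]$ and $\kappa=L^{\theta-a+o(1)}$. There is a binary $B\times\kappa$ matrix $G$ such that

$$|x|+|Gx|\ge L\quad\text{for all }x\ne0,$$

where $|\cdot|$ is Hamming weight. Indeed, a random matrix fails with probability at most $(\kappa+B+1)^L2^{-B}<1$.

Write $d$ rows, one after another. Each row has $\kappa$ cells, in groups of $B$, and every such group is followed by a group of $B$ pad bits. The row ends with blocks consisting of $2,4,\dots,\kappa/B$ further groups of $B$ pad bits. A column consists of the $d$ cells that occupy a given position in their rows.

After the rows, place a reader from Step 1. Its query selects a row and an integer modulo $\kappa/B$. By reduction, this integer selects one group in each final block. The *active* groups are these selected groups and the pad groups that follow cells in the selected row. The answer is $Gx$ plus the sum of the active groups, where $x$ is the vector of cells in that row. The total length is $\lambda=L^{\theta+o(1)}$.

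Suppose two good words differ throughout a column. If their pairs (query, answer) differ, they are at distance at least $L$. Otherwise their selected rows differ in the cells by some $x\ne0$, and in the active groups by a total of $Gx$. The distance is again at least $L$.

For regularity, absorb any change of the answer in the next active group. This alters no cell. There are three cases.

- A cell, or a pad bit in a group that follows cells, matters with probability $1/d\le B^{-a}$. It is repaired within distance $O(B)$.
- A bit in a final block of $2^l$ groups, other than the last block, matters with probability $1/(d2^l)\le(B2^l)^{-a}$. It is repaired within distance $O(B2^l)$.
- A bit in the last block matters with probability $B/(d\kappa)=L^{1-\theta+o(1)}$. This is at most $\lambda^{-a}$, because $\theta(1-a)>1$, so no repair is needed.

*Step 3: conclusion.* Apply Lemma 5.1 again, with the readers and stations of weight $L$ and with $R$ of order $L^{0.92}$. Now $R\lambda=L^{3.5111\ldots+o(1)}$. For large $L$,

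$$t\le L^{3.793},\qquad t^a\le L^{2.049}<L^{2.051}\le\kappa,\qquad md\le L^{0.83}\le B.$$

Thus the hypotheses hold. Take $S=\{0,1\}$ and $\phi(s)=(s,\dots,s)$. Good words with different queries are at distance at least $RL$, which has order $L^{1.92}$. Since $1.92/3.793>0.505$, the theorem follows. ∎

### 5.3 Unbounded alphabets

Let $a=5/8$. The parameter is now a perfect square $M$. Tree heights and the depth of recursion are fixed, and implied constants may depend on them. Large letters allow each station to absorb the entire output of the preceding one.

**Relays.** Consider an $M$-ary tree of height $\nu$ whose leaves are single variables. A block of height $h$ consists of its $M$ children followed, if $h\ge h_0$, by $R$ stations of weight $w$. These stations have total length $O(M^h)$ and $\kappa_h$ columns each. After the root come $R$ readers of weight $w$, of total length $O(M^\nu)$. Each reader owns one station in every block of height at least $h_0$.

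A reader's query selects an independent uniform column in each of its stations. The rest of the query starts a *route*. This is a nonempty set of leaves found from right to left, each determined by the query and the values of the leaves already found. A block is *visited* if it meets the route. Whether this happens is decided by variables to the right of the block, and we assume it has probability $p_h$ at height $h$.

Let $z_0$ be a *message*, depending on the leftmost leaf of the route. List the reader's stations in visited blocks from left to right. The input $e_l$ to the $l$th station records

- the identity of the preceding station in the list,
- the value $z_{l-1}$, and
- the positions and values of the route's leaves since that station.

Choose the cyclic groups of the stations from left to right, each large enough to encode all its possible inputs injectively. If $(v_c)$ is the selected column, put $z_l=(v_c+e_l)_c$. The reader's answer is the last $z_l$, computed at the root.

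**Lemma 5.2.** *Suppose that*

$$Rp_0\le M^{-ah_0},\qquad p_h/\kappa_h\le M^{-a(h+1)}\quad(h_0\le h\le\nu).\tag{10}$$

*Then the relay is regular, by couplings that leave later leaves unchanged. For two good words, each reader whose message, route or leaf values on the route differ contributes at least $w$ to the distance.*

*Proof.* If a reader's pair (query, answer) differs, it contributes $w$. Otherwise, work backward from the root. At a station where $z_l$ agrees, either $e_l$ agrees or every cell of the selected column differs. The latter contributes $w$. If it never occurs, all inputs agree, and so do the message, the route and its leaf values.

For regularity, first change a leaf. It lies on some route with probability at most $Rp_0$, and the part of each route to its right is unchanged. For each affected route, translate the selected column of the next visited station so as to restore $z_l$. This station is within distance $O(M^{h_0})$.

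A cell in a station of height $h$ is used with probability $p_h/\kappa_h$. If $h<\nu$, the next visited station lies in the parent block, and we repair there in the same way. If $h=\nu$, the whole remaining word has length $O(M^\nu)$. In every case, (10) and the repair principle apply. ∎

*Proof of Theorem 3.3.* Put

$$\nu_j=16+\lceil55j/28\rceil,\qquad r_j=\lceil5j/8\rceil+1.$$

For each $j\ge1$ we construct:

- readers of weight $M^j$ and length $O(M^{\nu_j})$, for arbitrary finite $S$ and $V$;
- stations of weight $M^j$ and length $O(M^{\nu_j})$ with $M^{\nu_j-r_j}$ columns, over an arbitrary finite cyclic group.

The single letter $(s,\phi(s))$ is a reader of weight $1$, which starts the induction. Fix $j$ and write $\nu=\nu_j$.

*Stations for the relays.* By concatenating stations we can either add their numbers of columns or, by merging corresponding columns, add their weights. Let $j\le h\le\nu$. From $M^h$ plain cells we get a station of weight $M^j$ with $M^{h-j}$ columns.

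Now put $y=h-j-17$, so that $y\le j-1$. If $y\ge1$, then $h-\nu_y\ge j-y$. We can therefore combine $M^{h-\nu_y}$ stations of weight $M^y$ into one of weight $M^j$ with $M^{h-j+y-r_y}$ columns. Taking the better construction, we obtain length $O(M^h)$ and

$$\log_M\kappa_h\ge\max\big\{h-j,\ \tfrac{11}8(h-j)-9\big\}.\tag{11}$$

For $y\le0$, the first term is the maximum. Omitting the last merger gives instead $M$ stations of weight $M^{j-1}$, each with the same number of columns.

*The reader.* Use a relay with $R=M$, $w=M^{j-1}$ and $h_0=\lfloor\frac45(\nu-3)\rfloor\ge j$. Its $M$ readers have total length $O(M^\nu)$ by induction.

Every child of the root is visited. In every other visited block of positive height, divide the children into $\sqrt M$ consecutive groups of equal size, and visit one child from each group. Each leaf carries a uniform label in $S$ and an independent pointer in $\{1,\dots,\sqrt M\}^{\nu-1}$.

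Moving from one leaf of the route to the next requires at most one new choice at each height. The current leaf's pointer supplies these choices, and the query supplies those for the first leaf. Hence $p_h=M^{-(\nu-1-h)/2}$ for $h<\nu$. The message is $(s,\phi(s))$, where $s$ is the label of the route's leftmost leaf.

The first condition in (10) follows from the choice of $h_0$. For the second, use (11) and $h\ge h_0\ge\frac45\nu-\frac{17}5$:

$$\log_M\frac{\kappa_h}{p_h}-\tfrac58(h+1)\ \ge\ \tfrac14h+\tfrac12\nu-\tfrac{11}8j-\tfrac{81}8\ \ge\ \tfrac7{10}\nu-\tfrac{11}8j-11\ >\ 0.\tag{12}$$

It remains to show that the routes merge. A leaf's position determines the step at which any route can visit it. Two routes therefore use distinct, fresh pointers until they meet, and coincide afterward.

For two independent routes that both visit a block of height $h<\nu$, let $x_h$ be the probability that they share a leaf in it. Then $x_0=1$ and

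$$x_h=1-\big(1-x_{h-1}/\sqrt M\big)^{\sqrt M}\ge x_{h-1}/2.$$

The root offers $M$ independent attempts, so the probability that some pair never meets is at most $M^2(1-2^{-\nu})^M$. This is negligible, and we exclude it from the good set. Define the query to be the label reached by the first route. On the good set all $M$ messages equal $(s,\phi(s))$, so Lemma 5.2 gives weight $M\cdot M^{j-1}$.

*The station.* Use a relay with $R=1$, $w=M^j$, $h_0=j$, a constant message, and the reader just constructed. The leaves are the cells. The route consists of all leaves in a uniformly chosen block of height $\nu-r_j$. A column consists of the leaves that occupy a given position in these blocks. Every column meets every route, so Lemma 5.2 gives weight $M^j$ once (10) is checked.

Here $p_h=M^{\max\{-r_j,\,h-\nu\}}$, and the first condition in (10) is immediate. For $j\le h\le\nu-r_j$, (11) gives

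$$\log_M(\kappa_h/p_h)\ge h-j+r_j\ge\tfrac58(h+1).$$

For $\nu-r_j\le h\le\nu$, it gives

$$\log_M\frac{\kappa_h}{p_h}-\tfrac58(h+1)\ \ge\ \nu-\tfrac14h-\tfrac{11}8j-\tfrac{77}8\ \ge\ \tfrac34\nu-\tfrac{11}8j-10\ >\ 0,$$

by the last inequality in (12). This completes the induction.

Since $j/\nu_j\to28/55>0.505$, we may fix $j$ with $j/\nu_j>0.505$. Take the reader of weight $M^j$ with $S=\{0,1\}$, and let $M\to\infty$. ∎

## 6 Open questions

- **The critical exponent.** For binary sequences we have only placed it in $[0.54,(\sqrt5-1)/2]$, and we do not claim that either endpoint is sharp. What is its value, and is it the same for all fixed alphabet sizes?

- **Weighted Hamming metrics.** The inequality of [7] controls $f$ through the $\ell^2$ norm of its coordinatewise oscillations. Our examples limit improvements of that inequality too, but Theorem 3.1 treats only equal weights. Does it extend to arbitrary weights?

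- **Stationarity and positivity.** Our examples are nonstationary, and some of their letters are determined by the past. Can square-summable η-mixing coefficients fail to give $\sqrt n$ fluctuations for a stationary binary process whose transition probabilities are bounded away from zero?
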